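\documentclass{autart}
\usepackage{amsmath,amssymb}

\begin{document}

\begin{frontmatter}

\title{Regional controllability of Riemann-Liouville time fractional diffusion equations: corrected statements and short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the two theorems of Ge, Chen and Kou on Riemann-Liouville diffusion systems of order $\alpha\in(0,1)$ with finitely many actuators. Both are false as printed, and short proofs of corrected versions are given. For a positive self-adjoint elliptic operator with discrete spectrum, one Mellin integral characterizes the strategic zone actuators on any subregion, without Mittag-Leffler functions or residues. The rank condition is sufficient on every subregion and necessary on the whole domain, but not necessary in general. For a regionally approximately controllable system whose observation norm is finite, as it is for zone actuators and $\alpha>1/2$, the minimum energy theorem holds precisely for the reachable targets. Two examples show that these restrictions cannot be dropped.
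\end{abstract}

\end{frontmatter}

\section{Introduction}

Time fractional diffusion equations describe transport that is slowed down by long waiting times (\cite{MK}). When such a process is driven by a few actuators, it is natural to prescribe its final state only on a part $\omega$ of the domain $\Omega$. For classical diffusion, the rank test on the whole domain is found in \cite{Sakawa}, and the regional problem is studied in \cite{ElJai95}.

For Riemann-Liouville systems of order $\alpha\in(0,1)$, two theorems are stated in \cite{GCK}.

$(S_1)$ (Theorem 9 there.) A suite of actuators gives approximate controllability on $\omega$ if and only if, for each eigenspace, the matrix of its Fourier coefficients has full column rank.

$(S_2)$ (Theorem 12 there.) If the system is approximately controllable on $\omega$, then for every target in $L^2(\omega)$ the equation of the Hilbert uniqueness method (HUM) has a unique solution, and the resulting control reaches the target exactly, with minimum energy.

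Neither statement can be proved as printed. The system of Example 5.1 in \cite{GCK} contradicts both the ``only if'' in $(S_1)$ and the ``every target'' in $(S_2)$, as we show in Section 5. In place of $(S_1)$, Theorem~\ref{Th1} gives a necessary and sufficient condition for every $\alpha\in(0,1)$ and every $\omega$, under the spectral assumption of \cite{GCK}. It contains the ``if'' part of $(S_1)$ in full, and the ``only if'' part for $\omega=\Omega$. In place of $(S_2)$, Theorem~\ref{Th2} obtains all of its conclusions for every reachable target, provided that the norm on which HUM is built is finite. For zone actuators this proviso is automatic when $\alpha>1/2$.

The real difficulty is to show that a vanishing series of fractional modes vanishes term by term. In \cite{GCK} the only reason offered is the positivity of the modes, which does not imply their independence. The established proof of this step comes from \cite{SY} and \cite{FY}; see \cite{Fujishiro}, Section 5, for the details, and \cite{MML} for a recent eigenspace criterion of the same kind with $1<\alpha<2$. It writes the modes as Mittag-Leffler functions, continues the series in time by means of their estimates in complex sectors, computes its Laplace transform, continues that transform, and isolates its poles. Another route, used for an inverse problem in \cite{Yamamoto}, passes from the asymptotic expansion of the Mittag-Leffler function to sums of negative powers of the eigenvalues.

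Our simplification is Lemma~\ref{Lem}. All modes are dilates of one positive function, so a single integration against a power of time turns the series into a Dirichlet series. No identity, estimate or expansion for Mittag-Leffler functions is needed. The lemma only uses that the weight in the definition of the mild solution is a probability density with finite mean. Its ingredients are classical: the Mellin transform of a sum of dilates factorizes (\cite{FGD}), and a Dirichlet series is dominated by its first term, which is also how \cite{Yamamoto} concludes. We have not seen them combined for this problem. No lemma or proposition of \cite{GCK} is used, apart from the definition of the mild solution.

Section 2 fixes the setting. Strategic actuators are characterized in Section 3, and the minimum energy problem is treated in Section 4. Section 5 contains the counterexamples.

\section{Statement of the problem}

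Let $\Omega\subset\mathbf{R}^n$ be bounded and open, let $Z=L^2(\Omega)$ be the real Hilbert space, and let $A$ generate a strongly continuous semigroup $\{\Phi(t)\}_{t\ge0}$ on $Z$. For $b>0$ and $0<\alpha<1$, consider
\begin{equation}\label{problem}
\left\{\begin{array}{l}
{}_0D_t^\alpha z(t)=Az(t)+Bu(t),\quad 0<t\le b,\\[2pt]
\lim\limits_{t\to0^+}{}_0I_t^{1-\alpha}z(t)=z_0\in Z,
\end{array}\right.
\end{equation}
where ${}_0I_t^{1-\alpha}$ is the Riemann-Liouville integral and ${}_0D_t^\alpha=\frac{d}{dt}\,{}_0I_t^{1-\alpha}$. The input acts through $p$ zone actuators $(D_i,g_i)$, with measurable supports $D_i\subseteq\Omega$ and profiles $g_i\in Z$:
\[
Bv=\sum_{i=1}^p v_i\,\chi_{D_i}g_i,\qquad v\in\mathbf{R}^p .
\]
As in \cite{GCK}, the state is by definition the mild solution, whose final value is
\begin{gather}
z(b,u)=b^{\alpha-1}K_\alpha(b)z_0+Hu,\qquad
Hu=\int_0^b(b-t)^{\alpha-1}K_\alpha(b-t)Bu(t)\,dt,\label{H}\\
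K_\alpha(t)=\alpha\int_0^\infty\theta\phi_\alpha(\theta)\Phi(t^\alpha\theta)\,d\theta .\label{K}
\end{gather}
Here $\phi_\alpha$ is the Mainardi function, a probability density on $(0,\infty)$ whose moment of order $\nu\ge0$ equals $\Gamma(1+\nu)/\Gamma(1+\alpha\nu)$ (\cite{MMP}). Summing the moments gives $\int_0^\infty\theta e^{c\theta}\phi_\alpha(\theta)d\theta<\infty$ for all $c>0$. By dominated convergence, $t\mapsto K_\alpha(t)B$ is therefore continuous on $[0,b]$, and $K_\alpha(0)B=B/\Gamma(\alpha)$.

A control $u\in L^2(0,b;\mathbf{R}^p)$ is called \emph{admissible} if $Hu$ exists as a Bochner integral. Bounded controls are always admissible. If $\alpha>1/2$, then every $u\in L^2(0,b;\mathbf{R}^p)$ is admissible.

Fix a set $\omega\subseteq\Omega$ of positive Lebesgue measure. We write $p_\omega:Z\to L^2(\omega)$ for the restriction, so that $p_\omega^*$ is the extension by zero.

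\begin{defn}
The system $(\ref{problem})$ is regionally exactly (respectively approximately) controllable on $\omega$ if the states $p_\omega z(b,u)$, with $u$ admissible, fill (respectively are dense in) $L^2(\omega)$. In the approximate case the suite of actuators is called $\omega$-strategic.
\end{defn}

For $y\in L^2(\omega)$, define the observation of the adjoint state by
\begin{equation}\label{L}
(Ly)(t)=B^*\varphi(t),\qquad \varphi(t)=(b-t)^{\alpha-1}K_\alpha^*(b-t)p_\omega^*y .
\end{equation}
The function $Ly$ is continuous on $[0,b)$, and $(\ref{H})$ gives, for admissible $u$,
\begin{equation}\label{dual}
(p_\omega Hu,y)=\int_0^b u(t)\cdot(Ly)(t)\,dt .
\end{equation}

\begin{prop}\label{Dual}
The suite of actuators is $\omega$-strategic if and only if $L$ is injective.
\end{prop}
\textbf{Proof.} Since all bounded controls are allowed in $(\ref{dual})$, the orthogonal complement of $\operatorname{im}p_\omega H$ is $\ker L$. \hfill$\Box$

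\section{Regional strategic actuators}

In this section we make the spectral assumption of \cite{GCK}, Section 3. It holds when $-A$ is a positive definite self-adjoint elliptic operator with compact resolvent.

$(A_1)$ $Z$ has an orthonormal basis $\{\xi_{jk}:j\ge1,\ 1\le k\le r_j\}$, with each $r_j$ finite, such that $A\xi_{jk}=-\lambda_j\xi_{jk}$ and $0<\lambda_1<\lambda_2<\cdots\to\infty$.

For $z\in Z$, let $z_j\in\mathbf{R}^{r_j}$ be the column with entries $(z,\xi_{jk})$. Let $G_j$ be the $p\times r_j$ matrix with entries $g^i_{jk}=(\chi_{D_i}g_i,\xi_{jk})$, and put
\[
N=\{z\in Z:\ G_jz_j=0\ \text{ for all } j\ge1\}.
\]
By $(\ref{K})$, $K_\alpha(t)$ multiplies $\xi_{jk}$ by $\kappa(\lambda_jt^\alpha)$, where
\[
\kappa(x)=\alpha\int_0^\infty\theta\phi_\alpha(\theta)e^{-x\theta}\,d\theta .
\]
As $\theta\phi_\alpha$ is integrable, $\kappa$ is bounded and holomorphic in $\operatorname{Re}x>0$. It is positive on $[0,\infty)$.

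\begin{lem}\label{Lem}
Let $0<\lambda_1<\lambda_2<\cdots$ and let $c_j\in\mathbf{R}^p$ satisfy $\sum_j|c_j|<\infty$. If $F(\tau)=\sum_j\kappa(\lambda_j\tau)c_j$ vanishes on $(0,b^\alpha)$, then all $c_j$ are zero.
\end{lem}
\textbf{Proof.} The series converges uniformly in $\operatorname{Re}\tau>0$, so $F$ is holomorphic there and vanishes for all $\tau>0$. For $0<s<1$ and $\lambda>0$, Tonelli's theorem gives
\[
\int_0^\infty\tau^{s-1}\kappa(\lambda\tau)\,d\tau=M(s)\lambda^{-s},\qquad
M(s)=\alpha\Gamma(s)\int_0^\infty\theta^{1-s}\phi_\alpha(\theta)\,d\theta,
\]
and $0<M(s)<\infty$ because $0<\theta^{1-s}\le1+\theta$. Since $\sum_j\lambda_j^{-s}|c_j|<\infty$, we may integrate term by term:
\begin{equation}\label{mellin}
0=\int_0^\infty\tau^{s-1}F(\tau)\,d\tau=M(s)\sum_j\lambda_j^{-s}c_j,\qquad 0<s<1.
\end{equation}
Suppose that $c_m$ is the first nonzero coefficient. The series $\sum_{j\ge m}(\lambda_m/\lambda_j)^sc_j$ converges uniformly in $\operatorname{Re}s>0$. Its sum is holomorphic and vanishes on $(0,1)$ by $(\ref{mellin})$, hence everywhere. But it tends to $c_m$ as $s\to+\infty$, a contradiction. \hfill$\Box$

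\begin{thm}\label{Th1}
Assume $(A_1)$, and let $\alpha\in(0,1)$ and $b>0$ be arbitrary. The suite $(D_i,g_i)_{1\le i\le p}$ is $\omega$-strategic if and only if
\begin{equation}\label{crit}
z\in N\ \text{ and }\ z=0\ \text{ a.e. in }\Omega\setminus\omega\quad\Longrightarrow\quad z=0 .
\end{equation}
In particular, the rank condition
\begin{equation}\label{rank}
p\ge\sup_j r_j\quad\text{and}\quad\operatorname{rank}G_j=r_j\ \text{ for all } j
\end{equation}
is sufficient for every $\omega$, and it is necessary and sufficient when $\Omega\setminus\omega$ has measure zero.
\end{thm}
\textbf{Proof.} Let $y\in L^2(\omega)$, $z=p_\omega^*y$ and $c_j=G_jz_j$. The Cauchy-Schwarz inequality and Parseval's identity give $\sum_j|c_j|\le\|z\|\sum_i\|g_i\|$ and
\[
(Ly)(b-t)=t^{\alpha-1}\sum_j\kappa(\lambda_jt^\alpha)c_j,\qquad 0<t<b .
\]
By Lemma~\ref{Lem}, $Ly=0$ if and only if $p_\omega^*y\in N$. Proposition~\ref{Dual} now yields $(\ref{crit})$. Finally, $N=\{0\}$ exactly when every $G_j$ is injective, and this is $(\ref{rank})$. \hfill$\Box$

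This completes the proof of the criterion. The argument for necessity in \cite{GCK} treats a nonzero element of $N$ as an element of $L^2(\omega)$, although it need not vanish outside $\omega$. The next result shows that the gap cannot be filled. That a smaller target region may need fewer actuators is a familiar theme of regional analysis (\cite{ElJai95}, \cite{ElJai02}).

\begin{prop}\label{Sharp}
Assume $(A_1)$ and let $\Omega\setminus\omega$ have positive measure.

$(1)$ If $r=\sup_jr_j<\infty$, then some $\omega$-strategic suite of $r$ actuators violates $(\ref{rank})$.

$(2)$ If $\Omega$ is connected and $A$ is the Dirichlet Laplacian, then there is a single $\omega$-strategic actuator with $G_1=0$, whatever the multiplicities $r_j$ are.
\end{prop}
\textbf{Proof.} All supports are taken equal to $\Omega$.

$(1)$ Since the basis is complete, some $\xi_{ml}$ does not vanish a.e. in $\Omega\setminus\omega$. For $1\le i\le r$, let $g_i=\sum_j j^{-1}\xi_{ji}$, summed over those $j$ with $r_j\ge i$ and $(j,i)\ne(m,l)$. Then $N=\mathbf{R}\,\xi_{ml}$, so $(\ref{crit})$ holds and $(\ref{rank})$ fails.

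$(2)$ For each $J$, the functions $p_\omega\xi_{jk}$ with $j>J$ span a dense subspace of $L^2(\omega)$. Indeed, if $y$ is orthogonal to them, then $p_\omega^*y$ is a finite sum of eigenfunctions. It is thus real analytic in $\Omega$ and zero on a set of positive measure, so $y=0$.

Take a dense sequence $(f_m)$ in $L^2(\omega)$. Choose successively $1=J_0<J_1<\cdots$ and $h_m\in\operatorname{span}\{\xi_{jk}:J_{m-1}<j\le J_m\}$ with $\|p_\omega h_m-f_m\|<1/m$. Then $(p_\omega h_m)$ is dense as well. Put
\[
g_1=\sum_{m\ge1}2^{-m}(1+\|h_m\|)^{-1}h_m ,
\]
for which $G_1=0$. If $z=p_\omega^*y\in N$, then adding the equations $G_jz_j=0$ over $J_{m-1}<j\le J_m$ gives $(p_\omega h_m,y)=0$ for each $m$. Hence $y=0$, and $(\ref{crit})$ holds. \hfill$\Box$

\begin{rem}
On a ball in $\mathbf{R}^3$ the multiplicities are unbounded. No finite suite is then strategic on the whole ball, while one actuator suffices once a set of positive measure is removed from the target region. Thus the inequality in $(\ref{rank})$ is not necessary either.
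\end{rem}

\section{Regional target control with minimum energy}

Assumption $(A_1)$ is not needed in this section. HUM (\cite{Lions}), as applied in \cite{GCK}, rests on the quantity $\int_0^b|B^*\varphi(t)|^2dt$. The formulation of $(S_2)$ therefore presupposes that it is finite:

$(A_2)$ $Ly\in L^2(0,b;\mathbf{R}^p)$ for every $y\in L^2(\omega)$.

This always holds for $\alpha>1/2$. For $\alpha\le1/2$ it fails whenever $p_\omega B\neq0$, since $(b-t)^{1-\alpha}(Ly)(t)\to B^*p_\omega^*y/\Gamma(\alpha)$ as $t\to b$.

Under $(A_2)$, $L$ is bounded by the closed graph theorem, because $y\mapsto(Ly)(t)$ is continuous for each $t<b$. Put $T=L^*$. By $(\ref{dual})$, $Tu=p_\omega Hu$ for admissible $u$. For the remaining $u\in L^2(0,b;\mathbf{R}^p)$, which can occur only if $\alpha\le1/2$, Theorem~\ref{Th2} reads $p_\omega Hu$ as its continuous extension $Tu$.

Given a target $z_b\in L^2(\omega)$, let $d=z_b-b^{\alpha-1}p_\omega K_\alpha(b)z_0$. The minimum energy problem is
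\begin{equation}\label{min}
\min_{u\in U_b}J(u),\qquad J(u)=\int_0^b|u(t)|^2dt,\qquad U_b=\{u\in L^2(0,b;\mathbf{R}^p):Tu=d\}.
\end{equation}
We call $z_b$ \emph{reachable} if $U_b\ne\emptyset$.

If the suite is $\omega$-strategic, then $y\mapsto\|Ly\|$ is a norm by Proposition~\ref{Dual}. Let $Y$ be the completion of $L^2(\omega)$ in this norm; it is the completed space $G$ of \cite{GCK}. Extend $L$ to an isometry on $Y$ and set $\Lambda=TL$. Thus $\Lambda y$ is the state on $\omega$ produced from rest by the control $B^*\varphi=Ly$, and the HUM equation is
\begin{equation}\label{HUM}
\Lambda y=d,\qquad y\in Y .
\end{equation}

\begin{thm}\label{Th2}
Assume $(A_2)$, and let $(\ref{problem})$ be regionally approximately controllable on $\omega$.

$(1)$ Equation $(\ref{HUM})$ is solvable if and only if $z_b$ is reachable. The solution $y$ is then unique, and $u^*=Ly$ steers the system to $z_b$ on $\omega$ and is the unique solution of $(\ref{min})$.

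$(2)$ For any $z_b\in L^2(\omega)$ and $\varepsilon>0$, let $y_\varepsilon=(\varepsilon I+\Lambda)^{-1}d\in L^2(\omega)$ and $u_\varepsilon=Ly_\varepsilon$. Then $p_\omega z(b,u_\varepsilon)\to z_b$ as $\varepsilon\to0$, and $u_\varepsilon$ has the least energy among the controls whose final error on $\omega$ does not exceed its own.
\end{thm}
\textbf{Proof.} $(1)$ The isometry $L$ maps $Y$ onto the closure of $L(L^2(\omega))$, which is $(\ker T)^\perp$. In turn, $T$ maps $(\ker T)^\perp$ bijectively onto $\operatorname{im}T$. So $\Lambda$ is a bijection from $Y$ onto $\operatorname{im}T$. If $\Lambda y=d$, then $u^*\in U_b\cap(\ker T)^\perp$. Every $u\in U_b$ has $u-u^*\in\ker T$, whence $J(u)=J(u^*)+J(u-u^*)$.

$(2)$ On $L^2(\omega)$, the operator $\Lambda=L^*L$ is self-adjoint, nonnegative and injective, so its range is dense. The operators $R_\varepsilon=\varepsilon(\varepsilon I+\Lambda)^{-1}$ have norm at most one, and $R_\varepsilon\Lambda f=\varepsilon(f-R_\varepsilon f)\to0$ for each $f\in L^2(\omega)$. Hence $d-Tu_\varepsilon=\varepsilon y_\varepsilon=R_\varepsilon d\to0$. If $\|Tu-d\|\le\varepsilon\|y_\varepsilon\|$, then
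\[
(u-u_\varepsilon,u_\varepsilon)=(Tu-d,y_\varepsilon)+\varepsilon\|y_\varepsilon\|^2\ge0,
\]
and so $J(u)\ge J(u_\varepsilon)$. \hfill$\Box$

Part $(1)$ is the classical minimum norm argument, and it replaces the two variational theorems invoked in \cite{GCK}. Part $(2)$ is the usual penalized form of HUM (\cite{GL}). The proof in \cite{GCK} overlooks that $d$ must be continuous for the norm of $Y$. In fact most targets cannot be reached, by the compactness argument of \cite{Triggiani}, which we adapt to the singular kernel.

\begin{prop}\label{NoExact}
For every $\alpha\in(0,1)$ and every finite suite of zone actuators, the states $p_\omega z(b,u)$ with $u$ admissible form a meagre subset of $L^2(\omega)$. In particular, $(\ref{problem})$ is not regionally exactly controllable on $\omega$.
\end{prop}
\textbf{Proof.} We may suppose that $u$ takes its values in $(\ker B)^\perp$. Since $K_\alpha(t)B\to B/\Gamma(\alpha)$ as $t\to0$, there is $c>0$ with $\|K_\alpha(t)Bv\|\ge c|v|$ for all $v\in(\ker B)^\perp$ and all small $t$. Admissibility therefore implies that $\int_0^b(b-t)^{\alpha-1}|u(t)|dt\le m$ for some integer $m\ge1$. Then $Hu\in mC$, where $C$ is the closed convex hull of the compact set
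\[
\{K_\alpha(t)Bv:\ 0\le t\le b,\ |v|\le1\}.
\]
The sets $m\,p_\omega C$ are compact, and hence nowhere dense in the infinite dimensional space $L^2(\omega)$. Baire's theorem gives the last assertion. \hfill$\Box$

\begin{rem}
$(1)$ The proof of Theorem~\ref{Th2} only uses that $L$ is bounded and injective and that $T=L^*$. It thus covers unbounded control operators, such as pointwise actuators, whenever they have these properties.

$(2)$ For zone actuators and any $\alpha\in(0,1)$, the operator $y\mapsto(b-t)^{1-\alpha}Ly$ is bounded and has the same kernel as $L$. Its adjoint is $v\mapsto p_\omega H((b-t)^{1-\alpha}v)$. Applied to this operator, the same proof gives Theorem~\ref{Th2} without $(A_2)$, but for the controls $u=(b-t)^{1-\alpha}v$ and the different cost $\int_0^b|v(t)|^2dt$. A weight of this kind is used in \cite{Fujishiro}.
\end{rem}

\section{Examples}

In both examples $\Omega=(0,1)$ and $A=\partial^2/\partial x^2$ with Dirichlet conditions. Thus $(A_1)$ holds with $r_j=1$, $\lambda_j=j^2\pi^2$ and $\xi_j(x)=\sqrt2\sin(j\pi x)$.

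\textbf{Example 5.1.}

Take $Bu=\chi_{[0,1/2]}u$ and $\omega=[1/4,3/4]$, as in Example 5.1 of \cite{GCK}. Then
\[
G_j=\frac{\sqrt2}{j\pi}\Big(1-\cos\frac{j\pi}{2}\Big),
\]
which is zero exactly when $4$ divides $j$. So $(\ref{rank})$ fails, and $N$ is the closed span of the functions $\sin(4m\pi x)$, $m\ge1$. Every $z\in N$ satisfies
\[
z(\tfrac12-x)=-z(x),\qquad z(\tfrac12+x)=z(x)\qquad\text{for a.e. }x\in(0,\tfrac12).
\]
If such a $z$ vanishes on $(0,1/4)$, it therefore vanishes on $(0,1)$. By Theorem~\ref{Th1}, the actuator is $\omega$-strategic for every $\alpha\in(0,1)$. This disproves the necessity in $(S_1)$.

Now let $\alpha>1/2$, so that $(A_2)$ holds and all square integrable controls are admissible. The system satisfies the hypothesis of $(S_2)$, but by Proposition~\ref{NoExact} some targets are reached by no control. This disproves $(S_2)$.

\textbf{Example 5.2.}

Without $(A_2)$, the minimum energy may fail to be attained even for a target that can be reached. Let $\alpha\le1/2$ and $\omega=D_1=D_2=\Omega$, and take $g_1=\xi_1$ and $g_2=\sum_{j\ge2}j^{-1}\xi_j$. Condition $(\ref{rank})$ holds, so the suite is strategic. Let $z_0=0$ and $z_b=\xi_1$. For $0<\delta<b$ put
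\[
e(t)=(b-t)^{\alpha-1}\kappa\big(\pi^2(b-t)^\alpha\big),\qquad
I_\delta=\int_0^{b-\delta}e(t)^2dt,\qquad
u_\delta=\big(I_\delta^{-1}e\,\chi_{(0,b-\delta)},\,0\big).
\]
The control $u_\delta$ is bounded, $Hu_\delta=\xi_1$ and $J(u_\delta)=1/I_\delta$. Since $\kappa(0)>0$ and $2\alpha-2\le-1$, we have $I_\delta\to\infty$ as $\delta\to0$. The infimum of the energy over the admissible controls that reach $z_b$ is thus zero. It is not attained, because $u=0$ does not reach $z_b$.

\section{Conclusions}

Under the spectral assumption $(A_1)$, the strategic zone actuators of a Riemann-Liouville diffusion system have been characterized by reducing the fractional modes to a Dirichlet series. The criterion $(\ref{crit})$ involves neither $\alpha$ nor $b$, and on the whole domain it is the rank condition of \cite{GCK}. For a strategic suite with finite observation norm, the HUM control exists and is optimal exactly for the reachable targets, and every other target is approached by penalized controls.

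Since Lemma~\ref{Lem} holds with any probability density of finite mean on $(0,\infty)$ in place of $\phi_\alpha$, its proof also applies to other kernels obtained by averaging a diffusion semigroup over its time scale.

\end{document}
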